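# A short proof of the error bound for the empirical estimator of the sparsity of a large covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang (2015) estimated the proportion of zero off-diagonal entries of a $p\times p$ covariance matrix from $n$ normal observations, and showed that the mean absolute error of the estimator is $O\{(\log n/n)^{1/2}\vee p^{-1/2}\}$. We give a short proof under the same assumptions. It rests on two observations. Up to an elementary factor, the density of a sample correlation is symmetric in the sample and population correlations. Also, the error of a rule that compares two densities can be bounded without finding where they cross. The resulting bound has explicit constants and holds for every $n\ge3$. The same tools give Jiang's results on thresholding and on subsampling.

**Keywords** Bayes factor · Large covariance matrix · Sample correlation coefficient · Simple random sampling · Sparsity · Thresholding

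## 1 Introduction

Many procedures for a large covariance matrix work well only if most of its entries are zero or small. Examples are the thresholding estimators of Bickel and Levina (2008) and Cai and Liu (2011). It is therefore useful to estimate the proportion $\omega$ of zeros among the off-diagonal entries, which is called the sparsity.

Given $\Sigma=(\sigma_{ij})_{p\times p}$ with positive diagonal, let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors. Write
$$
(s_{ij})_{p\times p}=\frac1n\sum_{k=1}^nX_kX_k^T,\qquad
\rho_{ij}=\frac{\sigma_{ij}}{(\sigma_{ii}\sigma_{jj})^{1/2}},\qquad
r_{ij}=\frac{s_{ij}}{(s_{ii}s_{jj})^{1/2}}.
$$
We use $\vee$ for maximum, $\wedge$ for minimum and $\mathcal I(\cdot)$ for an indicator.

Jiang and Loh (2012) placed a prior on $(\rho_{ij})$ and obtained a moment estimator of $\omega$ with mean absolute error $O(n^{-1/4}\vee p^{-1/2})$. Jiang (2015) introduced an empirical estimator, which counts the pairs $(i,j)$ for which a Bayes factor based on $r_{ij}$ favours $\rho_{ij}=0$. The main result of that paper, its Theorem 5, is the better rate $O\{(\log n/n)^{1/2}\vee p^{-1/2}\}$. For the related problem for precision matrices, see Das and Dickhaus (2026).

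Jiang's proof, the only one we know, has two stages. The first places the empirical estimator between two thresholding estimators. For one side, a series for the Bayes factor is split into five parts, which are bounded with a gamma function inequality of Bustoz and Ismail (1986). For the other side the reader is referred to Jiang's thesis. The second stage analyses the thresholding estimators by means of a Bernstein-type inequality from Jiang (2013).

Here we bypass both stages and bound directly the probability that a pair is misclassified. This probability is an integral over the values $r$ of $r_{ij}$. Near $r=0$ the integrand is bounded, as one sees by exchanging $r$ and $\rho$ in the density of $r_{ij}$. Elsewhere it is at most a polynomial in $n$ times the null density, by the definition of the rule. No series or gamma function is estimated, and no concentration inequality under $\rho_{ij}\ne0$ is needed. The only result quoted is Fisher's formula for the density, in terms of which the estimator is defined.

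The ingredients have classical sources. Bounding the error of a likelihood ratio test by comparing densities pointwise goes back to Neyman and Pearson (1933). The reciprocity between $r$ and $\rho$ is also known: a version for distribution functions is contained in Poitevineau and Lecoutre (2010, Sects. 2 and 5.2). Ly et al. (2018) evaluated marginal likelihoods for a correlation under particular priors in terms of hypergeometric functions. The scale $(\log n/n)^{1/2}$ is familiar from the asymptotic theory of Bayes tests; see Rubin and Sethuraman (1965) and Johnson and Truax (1974). Our contribution is to use the reciprocity to bound the marginal density uniformly in $n$, and to deduce Jiang's theorem from that bound.

Section 2 gives the assumptions and, as a by-product of the method, a bound for thresholding. Section 3 states the main theorem, and Sect. 4 extends it to subsampling. Proofs are in the Appendix. The main theorem depends only on Lemmas 1 and 2 and Proposition 1.

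## 2 Estimating the sparsity by thresholding

Throughout, $n\ge3$, $p\ge2$ and $N=p(p-1)/2$.

### 2.1 Assumptions on the prior

The following conditions are those of Jiang (2015).

**Assumption 1** For $i<j$, the law of $\rho_{ij}$ is $\omega\delta_0+(1-\omega)g(\rho)\,d\rho$. Here $0<\omega<1$, $\delta_0$ is the unit mass at zero, and $g$ is a probability density on $(-1,1)$ with $G=\sup g<\infty$.

Jiang also mentions priors with finitely many nonzero atoms, but gives the proofs without them. The Remark in the Appendix covers such priors.

Let $\alpha(\rho_{ij},\rho_{st})$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(\rho_{ij})$ and $B\in\sigma(\rho_{st})$. Put
$$
\bar\alpha_p=\frac1{N^2}\sum_{\substack{i<j,\ s<t\\ \{i,j\}\cap\{s,t\}=\emptyset}}\alpha(\rho_{ij},\rho_{st}),
\qquad b_p=(p^{-1}+\bar\alpha_p)^{1/2}.
$$

**Assumption 2** $\bar\alpha_p\to0$ as $p\to\infty$.

**Assumption 3** $\alpha(\rho_{ij},\rho_{st})=O(p^{-1})$, uniformly over disjoint pairs $\{i,j\}$ and $\{s,t\}$.

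Thus $b_p\to0$ under Assumption 2, and $b_p=O(p^{-1/2})$ under Assumption 3.

### 2.2 An error bound for thresholding

For $t>0$, let $\hat\omega(t)=N^{-1}\sum_{i<j}\mathcal I(|r_{ij}|<t)$.

**Theorem 1** *Under Assumption 1, for every $t>0$,*
$$
E|\hat\omega(t)-\omega|\le e^{-(n-1)t^2/2}+4Gt+b_p .
$$

Under Assumption 2 the bound tends to zero if $t\to0$, $nt^2\to\infty$ and $p\to\infty$. Next, set
$$
\ell_n=\{(\log n-\log\log n)/n\}^{1/2},
$$
so that $e^{-n\ell_n^2/2}=(\log n/n)^{1/2}$. Under Assumption 3 the bound is $O\{(\log n/n)^{1/2}\vee p^{-1/2}\}$ whenever $\ell_n\le t\le C(\log n/n)^{1/2}$ for a constant $C$. These two statements are Theorems 1 and 2 of Jiang (2015).

## 3 The empirical estimator of sparsity

By Fisher (1915), the density of $r_{ij}$ given $\rho_{ij}=\rho\in(-1,1)$ is
$$
f(r\mid\rho)=\frac{2^{n-2}}{\pi(n-2)!}\,(1-\rho^2)^{n/2}(1-r^2)^{(n-3)/2}
\sum_{k=0}^\infty\Gamma^2\Big(\frac{n+k}2\Big)\frac{(2\rho r)^k}{k!},\qquad |r|<1; \tag{1}
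$$
see Anderson (2003, Sect. 4.2). There are $n$ degrees of freedom because the mean is known. For a bounded probability density $h$ on $(-1,1)$, write
$$
f_0(r)=f(r\mid0)=c_n(1-r^2)^{(n-3)/2},\qquad f_h(r)=\int_{-1}^1f(r\mid\rho)h(\rho)\,d\rho ,
$$
where $c_n$ is the normalizing constant. Jiang's empirical estimator is
$$
\hat\omega_{\rm em}(h)=\frac1N\sum_{i<j}\mathcal I\{f_h(r_{ij})<f_0(r_{ij})\}. \tag{2}
$$
In Jiang's notation the event in (2) is $a_{ij}(r_{ij},h)<0$, where $a_{ij}(\cdot,h)=f_h/f_0-1$. We use separate letters for the working density $h$ and the true density $g$, since they need not agree.

**Definition** For $d>0$, $\mathcal H_d$ is the class of bounded probability densities $h$ on $(-1,1)$ with $h\ge n^{-d}$.

We write $M=G\vee\sup h$. In asymptotic statements $d$ and $M$ are treated as constants, as they are in Jiang's proof. Thus $h$ may vary with $n$, provided that its supremum stays bounded.

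### 3.1 Error bounds for any $h\in\mathcal H_d$

We first bound the probability of misclassifying one pair.

**Proposition 1** *Under Assumption 1, for any $h\in\mathcal H_d$ and $i<j$,*
$$
P\big[\mathcal I\{f_h(r_{ij})<f_0(r_{ij})\}\ne\mathcal I(\rho_{ij}=0)\big]
\le\varepsilon_n:=5M\Big\{\frac{(2d+1)\log n}{n-1}\Big\}^{1/2}.
$$

Averaging over pairs gives the main theorem, which contains Theorems 4 and 5 of Jiang (2015).

**Theorem 2** *Under Assumption 1, for any $h\in\mathcal H_d$,*
$$
E|\hat\omega_{\rm em}(h)-\omega|\le\varepsilon_n+b_p .
$$
*Consequently, as $n\wedge p\to\infty$, the estimator is consistent under Assumptions 1 and 2, and under Assumptions 1 and 3,*
$$
E|\hat\omega_{\rm em}(h)-\omega|=O\{(\log n/n)^{1/2}\vee p^{-1/2}\}.
$$

### 3.2 Relation to thresholding

Theorem 2 does not require us to know where $f_h$ and $f_0$ cross. The exchange of $r$ and $\rho$ does, however, locate the crossings quickly. This recovers Proposition 1 and Theorem 3 of Jiang (2015). Let $u_n=\{2(d+1)\log n/n\}^{1/2}$.

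**Proposition 2** *Let $h\in\mathcal H_d$. For all sufficiently large $n$, we have $f_h(r)<f_0(r)$ if $|r|\le\ell_n$, and $f_h(r)>f_0(r)$ if $u_n\le|r|<1$. Hence*
$$
\hat\omega(\ell_n)\le\hat\omega_{\rm em}(h)\le\hat\omega(u_n).
$$

## 4 The generalized empirical estimator

To save computation, Jiang (2015) also considered averaging over only $m$ of the $N$ pairs. Let $\mathcal S_m$ be a uniformly chosen $m$-element subset of $\{(i,j):i<j\}$, independent of $\Sigma$ and the data, and set
$$
\hat\omega^m_{\rm em}(\mathcal S_m,h)=\frac1m\sum_{(i,j)\in\mathcal S_m}\mathcal I\{f_h(r_{ij})<f_0(r_{ij})\}.
$$
The next result contains Theorems 6 and 7 of that paper.

**Theorem 3** *Under Assumption 1, for any $h\in\mathcal H_d$ and $1\le m\le N$,*
$$
E|\hat\omega^m_{\rm em}(\mathcal S_m,h)-\omega|\le\varepsilon_n+\{b_p^2+1/(4m)\}^{1/2}.
$$
*As $n\wedge m\to\infty$, this bound tends to zero under Assumption 2, and is $O\{(\log n/n)^{1/2}\vee(m\wedge p)^{-1/2}\}$ under Assumption 3.*

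## 5 Appendix: Technical details

We begin with two lemmas and the proof of the main theorem. Write $Z_{ij}=\mathcal I(\rho_{ij}=0)$. Note that $M\ge G\ge1/2$, because $g$ is a density on an interval of length 2.

**Lemma 1**

(i) *If $q$ is a bounded probability density on $(-1,1)$, then $f_q(r)\le2\sup q$ for $|r|\le1/2$.*

(ii) *For $0<t<1$, $\ \int_{t\le|r|<1}f_0(r)\,dr\le e^{-(n-1)t^2/2}$.*

*Proof* (i) The series in (1) depends on $r$ and $\rho$ only through their product. Hence
$$
(1-r^2)^{3/2}f(r\mid\rho)=(1-\rho^2)^{3/2}f(\rho\mid r), \tag{3}
$$
where $f(\rho\mid r)$ is the function (1) with its arguments exchanged. The right side is at most $f(\rho\mid r)$, which is a probability density in $\rho$. Multiplying by $q(\rho)$ and integrating gives $(1-r^2)^{3/2}f_q(r)\le\sup q$. Finally, $(3/4)^{3/2}>1/2$.

(ii) The substitution $1-r^2=(1-t^2)(1-x^2)$ maps $x\in(0,1)$ onto $r\in(t,1)$. Since $x\le r$, we have $dr/dx=(1-t^2)x/r\le1-t^2$. Therefore
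$$
\int_t^1f_0(r)\,dr\le(1-t^2)^{(n-1)/2}\int_0^1f_0(x)\,dx .
$$
The claim follows because $f_0$ is an even density and $1-t^2\le e^{-t^2}$. □

The second lemma is the second moment argument of Jiang (2015, (7) and (8)).

**Lemma 2** *Suppose Assumption 1 holds. If $D_{ij}$ are $\{0,1\}$-valued random variables with $P(D_{ij}\ne Z_{ij})\le\varepsilon$ for all $i<j$, then*
$$
E\Big|\frac1N\sum_{i<j}D_{ij}-\omega\Big|\le\varepsilon+b_p.
$$

*Proof* Each pair $\{i,j\}$ meets $2p-3$ pairs $\{s,t\}$, itself included, and for these $|\operatorname{Cov}(Z_{ij},Z_{st})|\le1/4$. For disjoint pairs, $|\operatorname{Cov}(Z_{ij},Z_{st})|\le\alpha(\rho_{ij},\rho_{st})$. Thus
$$
\frac1{N^2}\sum_{i<j}\sum_{s<t}|\operatorname{Cov}(Z_{ij},Z_{st})|\le\frac{2p-3}{4N}+\bar\alpha_p\le b_p^2 . \tag{4}
$$
As $EZ_{ij}=\omega$, the Cauchy–Schwarz inequality gives $E|N^{-1}\sum_{i<j}Z_{ij}-\omega|\le b_p$. Now use $E|D_{ij}-Z_{ij}|\le\varepsilon$ and the triangle inequality. □

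*Proof of Proposition 1* The probability in question is $\int_{-1}^1\psi(r)\,dr$, where
$$
\psi=\omega f_0\,\mathcal I(f_0\le f_h)+(1-\omega)f_g\,\mathcal I(f_h<f_0).
$$
Put $K=Mn^d$. Since $n^{-d}\le h\le M$ and $g\le M$, we have $K\ge1$ and $g\le Kh$. Where $f_0\le f_h$, we have $\psi\le f_0\le f_h$. Where $f_h<f_0$, we have $\psi\le f_g\le Kf_h\le Kf_0$. In both cases,
$$
\psi\le f_g\vee f_h\qquad\text{and}\qquad\psi\le Kf_0 . \tag{5}
$$
Let $t=\{(2d+1)\log n/(n-1)\}^{1/2}$, so that $\varepsilon_n=5Mt$. We may assume $t\le1/2$, since otherwise $\varepsilon_n>1$. Use the first bound in (5) for $|r|<t$ and the second for $|r|\ge t$. By Lemma 1,
$$
\int_{-1}^1\psi(r)\,dr\le2t\cdot2M+Mn^de^{-(n-1)t^2/2}=4Mt+Mn^{-1/2}\le5Mt . \qquad\square
$$

*Proof of Theorem 2* Apply Lemma 2 to the indicators in (2), taking $\varepsilon=\varepsilon_n$ from Proposition 1. The asymptotic statements follow from the orders of $b_p$ noted in Sect. 2.1. □

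This completes the proof of the main theorem. We turn to the companion results.

*Proof of Theorem 1* We may assume $t\le1/2$, since otherwise $4Gt>1$. For $D_{ij}=\mathcal I(|r_{ij}|<t)$, Lemma 1 gives
$$
P(D_{ij}\ne Z_{ij})\le\int_{t\le|r|<1}f_0(r)\,dr+\int_{|r|<t}f_g(r)\,dr\le e^{-(n-1)t^2/2}+4Gt .
$$
Now apply Lemma 2. □

*Proof of Proposition 2* We first note that, for each fixed $\eta>0$,
$$
\sup_{|\rho|<1}P(|r_{ij}-\rho|>\eta\mid\rho_{ij}=\rho)=O(n^{-1}). \tag{6}
$$
To see this, rescale so that $\sigma_{ii}=\sigma_{jj}=1$. Then $s_{ii},s_{jj},s_{ij}$ have means $1,1,\rho$ and variances at most $2/n$. Let $\delta=\eta/(2+\eta)$. By Chebyshev's inequality, all three are within $\delta$ of their means with probability at least $1-6/(n\delta^2)$. On that event $|r_{ij}-\rho|\le2\delta/(1-\delta)=\eta$.

Let $B(r)=\int_{-1}^1f(r\mid\rho)\,d\rho/f_0(r)$, so that $n^{-d}B\le f_h/f_0\le MB$. For fixed $r$ the series in (1) converges uniformly in $\rho$, and the odd terms vanish on integration. Hence $B$ is a power series in $r^2$ with positive coefficients, and it increases with $|r|$. It therefore suffices to show that $B(\ell_n)\to0$ and $n^{-d}B(u_n)\to\infty$.

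By (3),
$$
B(r)=\frac{J(r)}{c_n(1-r^2)^{n/2}},\qquad J(r)=\int_{-1}^1(1-x^2)^{3/2}f(x\mid r)\,dx\le1 .
$$
Here $c_n=\Gamma(n/2)/\{\pi^{1/2}\Gamma((n-1)/2)\}\sim\{n/(2\pi)\}^{1/2}$ by Stirling's formula. Since $n\ell_n^4\to0$, we have $(1-\ell_n^2)^{n/2}\sim(\log n/n)^{1/2}$, and so $B(\ell_n)=O\{(\log n)^{-1/2}\}$. Since $u_n\to0$, (6) gives $J(u_n)\to1$. Together with $(1-u_n^2)^{n/2}\le n^{-d-1}$, this yields
$$
n^{-d}B(u_n)\ge nJ(u_n)/c_n\to\infty . \qquad\square
$$

*Proof of Theorem 3* Let $\bar Z_m=m^{-1}\sum_{(i,j)\in\mathcal S_m}Z_{ij}$. Conditioning on $\mathcal S_m$ and using Proposition 1 gives $E|\hat\omega^m_{\rm em}(\mathcal S_m,h)-\bar Z_m|\le\varepsilon_n$. By the independence of $\mathcal S_m$ and $\Sigma$,
$$
E(\bar Z_m-\omega)^2=\frac1{m^2}\sum_{i<j}\sum_{s<t}P\{(i,j)\in\mathcal S_m,\ (s,t)\in\mathcal S_m\}\operatorname{Cov}(Z_{ij},Z_{st}).
$$
The probability equals $m/N$ when the two pairs coincide, and these terms contribute at most $1/(4m)$. Otherwise it equals $m(m-1)/\{N(N-1)\}\le m^2/N^2$, and these terms contribute at most $b_p^2$ by (4). The Cauchy–Schwarz and triangle inequalities give the bound. For the asymptotic statements, note that $m\to\infty$ forces $p\to\infty$. □

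*Remark* Suppose that part of the mass of the continuous component in Assumption 1 is moved to fixed nonzero atoms $\mu_1,\dots,\mu_v\in(-1,1)$. Lemmas 1 and 2 and Proposition 2 are unaffected. By Proposition 2, for large $n$ the atoms add at most
$$
\max_{1\le k\le v}P(|r_{ij}|<u_n\mid\rho_{ij}=\mu_k)
$$
to the probability in Proposition 1. This is $O(n^{-1})$, by (6) with $\eta=\min_k|\mu_k|/2$. The same bound applies with any threshold $t\to0$ in place of $u_n$. All the consistency statements and rates above therefore hold for such priors too.
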